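# Forward-only gradients for parameterised quantum circuits in $\sqrt N$ passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient estimation for a circuit with $N$ Pauli rotations separated by unknown layers that can only be run forwards. With noiseless quantum memory and control, $\mathcal O(\sqrt N/\delta^3)$ passes give root-mean-square error $\delta$ over the components, even when the layers are noisy channels. For $\delta\le10^{-3}$ we prove a worst-case lower bound of $\Omega(\min\{N/\delta^2,1/\delta^4\}+\sqrt N/\delta^2)$ passes for all forward-only algorithms. The complexity is therefore $\Theta(\sqrt N)$ at small fixed $\delta$, and the parameter-shift rule is optimal up to constants exactly when $\delta=\mathcal O(N^{-1/2})$. If each component must be accurate separately, parameter-shift is optimal for all $\delta\le 10^{-3}$.

## 1 Introduction

The gradient of a parameterised quantum circuit (PQC) with $N$ parameters costs order $N$ circuit runs under the parameter-shift rule [1]. The general methods known to do better run the circuit backwards. Coherent gradient estimation calls its inverse [2], and methods based on shadow tomography use inverse gates and a description of the circuit [3, 4]. Neither resource is available for a layer that is dissipative, or that is an uncharacterised physical evolution.

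Coyle, Raj, Umathe, Cherrat and Kashefi [5] therefore advocate the forward mode of automatic differentiation. They take central differences along random directions chosen before each run, and prove a Cramér–Rao optimality result for a linearised shot oracle. This raises the question of *how efficient forward mode can be when the only restriction is that no layer is ever reversed*. Forbidding inverses removes the speed-ups in amplitude estimation [6, 7] and PAC learning [8], which might suggest that order $N$ runs are necessary.

In this work we show that the answer depends on the accuracy required, and we locate the threshold. There are three contributions:

1. **A sublinear forward mode.** We introduce ARROW (**A**djoint **R**econstruction by **R**otations **O**n **W**eak readouts), which chooses its finite-difference direction gate by gate while the circuit runs. It reaches root-mean-square (RMS) error $\delta$ in $\mathcal O(\sqrt N/\delta^3)$ passes. The layers may be arbitrary unknown channels, but the added memory and control must be noiseless. We know of no earlier inverse-free method with $o(N)$ passes for general circuits.

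2. **Optimality and a threshold.** For $\delta\le10^{-3}$, every forward-only algorithm needs $\Omega(\min\{N/\delta^2,1/\delta^4\}+\sqrt N/\delta^2)$ passes in the worst case. ARROW is thus optimal at small fixed $\delta$. Parameter-shift can be beaten by an unbounded factor if and only if the permitted Euclidean error $\delta\sqrt N$ is unbounded.

3. **Averaging over components is necessary.** If each component must have error at most $\delta\le10^{-3}$ with probability $2/3$, the forward-only complexity is $\Theta(N/\delta^2)$.

## 2 Forward-only framework

Let $f(\boldsymbol\theta)$ be the expectation of a known $\pm1$-valued observable $O$ in the state
$$W_N\,e^{-i\theta_NG_N/2}\,W_{N-1}\cdots W_1\,e^{-i\theta_1G_1/2}\,W_0|0\rangle .$$
The $G_j$ are known Pauli strings and the *layers* $W_j$ are unknown. Absorbing the current angles into the layers, we seek $\mathbf g=\nabla f(\mathbf 0)$.

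A *forward-only algorithm* has unlimited quantum memory and known operations. It accesses the layers through *calls* to $\sum_j|j\rangle\langle j|\otimes W_j+|\mathrm{idle}\rangle\langle\mathrm{idle}|\otimes I$. It may therefore apply layers to any state, in any order, and in superposition. It uses $T$ *passes* if it makes at most $(N+1)T$ calls, so one ordinary shot is one pass. It has *RMS error* $\delta$ if, for every choice of layers, its output satisfies
$$\|\hat{\mathbf g}-\mathbf g\|_2^2\le N\delta^2\quad\text{with probability at least }2/3 .$$
All constants below are independent of the number of qubits $n$.

Shift $\theta_j$ by $\pm\pi/2$ with a random sign, and multiply the outcome by that sign. The result is a $\pm1$ variable with mean $g_j$, which we call a *parameter-shift shot*. Taking $\lceil3/\delta^2\rceil$ of these per component gives RMS error $\delta$. It also gives each component to within $\delta$ with probability $2/3$.

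An estimator that sees only $\pm1$ outcomes needs $\Omega(N)$ shots even at $\delta=1/4$. Indeed, one qubit realises $f=\sin(\sum_j\pm\theta_j)$ with arbitrary signs. Once the estimator's randomness is fixed, $T$ shots allow $2^T$ outputs, and each output is accurate for at most $2^{N/2}$ sign vectors. Table 1 compares the approaches.

Table 1: Worst-case cost of gradient estimation.

| Method | Passes | Error | Inverses |
|---|---|---|---|
| Parameter-shift [1] | $\mathcal O(N/\delta^2)$ | RMS or per component | no |
| SPSA, forward gradients [5] | $\Omega(N)$ | RMS | no |
| Coherent estimation [2] | $\tilde{\mathcal O}(\sqrt N/\delta)$ | per component | yes |
| Shadow tomography [3] | $\mathrm{poly}(n,\log N,1/\delta)$ | per component | yes, known circuit |
| ARROW (this work) | $\mathcal O(\sqrt N/\delta^3)$ | RMS | no |

We will use one identity throughout. Put $\psi=|0\rangle$, and conjugate each $G_j$ and $O$ by the layers that precede it to obtain $\hat G_j$ and $\hat O$. Differentiating gives
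$$g_j=\mathrm{Re}\,\langle\lambda|\hat G_j|\psi\rangle,\qquad\lambda=i\hat O\psi,\qquad\|\lambda\|=1. \tag{1}$$
For noisy layers, (1) holds after dilating each channel to a unitary. The *adjoint state* $\lambda$ is what a backward pass would supply.

## 3 ARROW: learning the adjoint on the way forward

By (1), all $N$ components are values of a single linear functional of norm one. We learn that functional from a few components and store it as a tangent vector.

Attach a flag qubit to each run, and put
$$A_j=X\otimes G_j,\qquad B_j=Y\otimes G_j .$$
The rotation $e^{-ix_jB_j}$ shifts $\theta_j$ by $\pm2x_j$, with the sign controlled by the flag. The flag-1 branch then holds a central difference of the state along the direction $\mathbf x$. If that branch approximates a multiple of $\lambda$, then $\langle A_j\rangle$ approximates a multiple of $g_j$.

For an integer $m\le N$, set
$$s=\frac1{200\sqrt m},\qquad w=\Big\lceil\frac{\sqrt{3N}}s\Big\rceil,\qquad R=\Big\lceil\frac{w\sqrt m}s\Big\rceil. \tag{2}$$

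**ARROW.**

1. Mark each index independently with probability $m/N$. Abort if more than $100m$ are marked. For each marked $j$, let $\ell_j$ be the mean of $m$ parameter-shift shots.
2. Start $R$ runs side by side, with every flag in $|0\rangle$. For $j=1,\dots,N$:
   - Apply $W_{j-1}$ to every run.
   - Prepare an integer pointer with amplitudes $\varphi(k)\propto\max\{w-|k|,0\}$. Coherently add to it the sum of $A_j$ over the runs, and measure it. Let $y_j$ be the outcome divided by $R$.
   - Output $\hat g_j=y_j/s$.
   - If $j$ is marked, apply $e^{-ix_jB_j}$ to every run, where $x_j=(s\ell_j-y_j)/2$.

**Theorem 1 (Upper bound).** *Let $0<\delta\le1$ and $m=\lceil1600/\delta^2\rceil$. If $m\le N$, ARROW has RMS error $\delta$ and uses $\mathcal O(\sqrt N/\delta^3)$ passes. This also holds when the layers are arbitrary channels acting independently on different runs, provided that the added operations are noiseless.*

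If $m>N$, parameter-shift already meets this bound. Hence $\mathcal O(\min\{N/\delta^2,\sqrt N/\delta^3\})$ passes always suffice.

The proof is in Appendix A. It bounds the learning error and the measurement back-action with one potential, so the entanglement created between runs need not be tracked.

Collective weak measurement with feedback goes back to Lloyd and Slotine [9]. The closest algorithm is Sinha's [10], which uses weak measurements to estimate $N$ *given* observables from $\tilde{\mathcal O}(\sqrt N/\delta^2)$ copies. Here the observable defining $g_j$ depends on layers that have not yet acted, so it cannot be measured at gate $j$. The feedback that replaces it is a Kaczmarz update. Its analysis adapts arguments from online linear prediction [11] and prediction with randomly sampled labels [12].

## 4 Limits of forward mode

**Theorem 2 (Lower bound).** *For $0<\delta\le10^{-3}$, a forward-only algorithm with RMS error $\delta$ needs*
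$$\Omega\Big(\min\Big\{\frac N{\delta^2},\frac1{\delta^4}\Big\}+\frac{\sqrt N}{\delta^2}\Big)$$
*passes in the worst case, even for unitary layers on $\mathcal O(\log(N/\delta))$ qubits.*

In terms of the Euclidean error $\tau=\delta\sqrt N$, parameter-shift costs order $N^2/\tau^2$. Theorem 2 shows that this is optimal for $\tau=\mathcal O(1)$. For larger $\tau$, Theorem 1 reduces it to $\mathcal O(N^2/\tau^3)$.

**Theorem 3 (Componentwise accuracy).** *Let $0<\delta\le10^{-3}$. A forward-only algorithm with $\Pr(|\hat g_j-g_j|\le\delta)\ge2/3$ for each $j$ needs $\Omega(N/\delta^2)$ passes in the worst case, for the same class of circuits.*

Both proofs are in Appendices B and C. Each layer of the hard circuits exchanges one random quantum token for the next, which prevents an algorithm from skipping layers. For the $\sqrt N$ term, a layer also issues a random qubit that the next layer checks. An inequality on the complex sphere shows that learning about this qubit must cost tokens.

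The tokens follow the idea of quantum money and complexity-theoretic no-cloning [13]. We also use the hybrid argument [14] and the overlap identity behind the one-directional adversary method [15]. Random phases were used against forward queries by Tang and Wright [6], and our damping step resembles the faulty-oracle argument of [16].

## 5 Discussion

At small fixed RMS error, the forward-only complexity is $\Theta(\sqrt N)$ passes. The two bounds also match for $\delta=\mathcal O(N^{-1/2})$. Between these regimes they differ by a factor of order $\min\{\delta\sqrt N,1/\delta\}\le N^{1/4}$, and we have not closed this gap.

ARROW is an asymptotic result. Its constants are large, it holds $R$ runs in memory at once, and its saving is useful only when $\|\mathbf g\|_2\gg1$. The lower bounds concern black-box layers, so known structure may permit faster methods.

## Appendix A: Proof of Theorem 1

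We work in the frame of (1) and drop the hats. Each run has its own dilating environment, on which the algorithm never acts. Choose $\gamma\in(0,\pi/4]$ with $\sin2\gamma=s$, and define
$$\chi=\cos\gamma\,|0\rangle\psi+\sin\gamma\,|1\rangle\lambda,\qquad P=|\chi\rangle\langle\chi|,\qquad F=P^\perp+\sin^2\!\gamma\;I,$$
where $P^\perp=I-P$. By (1), $\langle\chi|A_j|\chi\rangle=sg_j$. A bar denotes the average of a one-run operator over the $R$ runs.

**Lemma 1 (Feedback).** *For every real $x$,*
$$e^{ixB_j}Fe^{-ixB_j}\preceq(1+4|x|)F+x(A_j-sg_j)+x^2 .$$

*Proof.* Omit $j$. The second derivative of the left side is unitarily conjugate to $2(P-BPB)$, which has norm at most 2. The left side is therefore at most $F+xS+x^2$, where $S=-i[B,P]$.

Put $E=A-sg-S$. Its blocks satisfy
$$PEP=0,\qquad\|P^\perp EP^\perp\|\le2,\qquad P^\perp EP=P^\perp(A+iB)P .$$
Since $A+iB=2|0\rangle\langle1|\otimes G$, the last block has norm at most $2\sin\gamma$. For a unit vector $u$,
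$$|\langle u|E|u\rangle|\le2\|P^\perp u\|^2+4\sin\gamma\,\|P^\perp u\|\le4\langle u|F|u\rangle .$$
Hence $xS\preceq x(A-sg)+4|x|F$. ∎

**Lemma 2 (Readout).** *For any joint state of the runs, the state after outcome $y_j$ satisfies $|\langle\bar A_j\rangle-y_j|\le w/R$. Averaged over outcomes, the readout increases $\langle\bar F\rangle$ by at most $3/w^2$.*

*Proof.* The Kraus operators are $\varphi(k-R\bar A_j)$, which gives the first claim.

On the reduced state of one run, the averaged readout multiplies coherences between the eigenspaces of $A_j$ by $\sum_k\varphi(k)\varphi(k+2)=:1-2\kappa$. It thus acts as $\rho\mapsto(1-\kappa)\rho+\kappa A_j\rho A_j$, with
$$\kappa=\tfrac14\|\varphi-\varphi(\cdot+2)\|^2\le\|\varphi-\varphi(\cdot+1)\|^2=\frac{2w}{w(2w^2+1)/3}\le\frac3{w^2}.$$
Finally, $A_jFA_j-F\preceq I$. ∎

*Proof of Theorem 1.* The abort has probability at most $0.01$, so we analyse the algorithm without it. Let $\xi_j$ indicate that $j$ is marked. For unmarked $j$, set $x_j=0$ and draw an unused independent $\ell_j$.

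Condition on the classical record. Let $\Phi_j'$ be the value of $\langle\bar F\rangle$ after readout $j$, and $\Phi_j$ its value after the feedback. Initially $\Phi_0=2\sin^2\gamma\le s^2$.

For marked $j$,
$$\langle\bar A_j\rangle-sg_j=-2x_j+\zeta_j,\qquad\zeta_j=(\langle\bar A_j\rangle-y_j)+s(\ell_j-g_j).$$
Average Lemma 1 over the runs and use $-x^2+x\zeta\le(\zeta^2-x^2)/2$. For every $j$ this gives
$$\Phi_j\le(1+4|x_j|)\Phi_j'-\tfrac12x_j^2+\xi_j\big[(w/R)^2+s^2(\ell_j-g_j)^2\big].$$
Multiply by $p_j=\prod_{i\le j}(1+4|x_i|)^{-1}\le1$, take expectations and sum over $j$. Lemma 2 gives $\mathbb E[p_{j-1}\Phi_j']\le\mathbb E[p_{j-1}\Phi_{j-1}]+3/w^2$. Since $\Phi_N\ge0$ and $\mathrm{Var}\,\ell_j\le1/m$, the choices (2) yield
$$\tfrac12\,\mathbb E\sum_jp_jx_j^2\le s^2+\frac{3N}{w^2}+\frac{mw^2}{R^2}+s^2\le4s^2. \tag{3}$$

We have $|x_j|\le(s+1+w/R)/2\le1$, so $p_{j-1}\le5p_j$. The variables $\xi_j$ and $\ell_j$ are independent of each other and of $(p_{j-1},y_j)$, and $\mathbb E\ell_j=g_j$. Therefore
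$$\mathbb E[p_{j-1}x_j^2]\ge\frac{ms^2}{4N}\,\mathbb E\big[p_{j-1}(\hat g_j-g_j)^2\big].$$
Together with (3), this gives $\mathbb E\big[p_N\|\hat{\mathbf g}-\mathbf g\|^2\big]\le160N/m$.

By Cauchy–Schwarz and (3),
$$\mathbb E[1-p_N]=4\,\mathbb E\sum_j\xi_jp_j|x_j|\le4\sqrt{8ms^2}<0.06 .$$
Markov's inequality gives $p_N\ge1/2$ except with probability $0.12$. It also gives $p_N\|\hat{\mathbf g}-\mathbf g\|^2\le800N/m$ except with probability $0.2$. Counting the abort, $\|\hat{\mathbf g}-\mathbf g\|^2\le1600N/m\le N\delta^2$ with probability at least $0.67$.

The number of passes is at most $R+100m^2=\mathcal O(\sqrt N\,m^{3/2})$, because $m\le N$. ∎

## Appendix B: Tools for the lower bounds

Let $Q=(N+1)T$ be the number of calls. We may assume $Q=\mathcal O(N^2/\delta^2)$.

### B.1 Partial layers

An *instance* is a list of isometries $V_j:\mathcal S_j\to\mathcal F$, where the $\mathcal S_j$ are fixed subspaces of a qubit register $\mathcal F$. We require all circuits whose layers extend the $V_j$, possibly on more qubits, to have the same gradient.

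An *isometric algorithm* alternates instance-independent isometries with calls to $J=(\bigoplus_jV_j\otimes I)\oplus I$, and then measures. Write $\Psi_t$ for the state entering call $t$ and $\Psi$ for the final state.

**Lemma 3.** *Suppose a forward-only algorithm with $Q$ calls works for unitary circuits on $\mathcal F$ and $\mathcal O(\log Q)$ further qubits. Then an isometric algorithm with $Q$ calls has the same guarantee on every instance, with $2/3$ replaced by $0.65$.*

*Proof.* Purify the algorithm. Add a register containing basis states $|l,k\rangle$ for $0\le l\le Q$ and $0\le k<\Lambda=(200Q)^2$. Put $e_l=|l,k_l\rangle$, where $k_0=0$ and $k_1,\dots,k_Q$ are independent and uniform. Let $\pi$ be the cycle $e_0\to e_1\to\dots\to e_Q\to e_0$, fixing all other basis states.

Define a unitary $W_j$ in two steps. First apply $\pi$, controlled on $\mathcal S_j^\perp$. Then apply any unitary extension of $V_j$, controlled on $e_0$. This acts as $V_j$ on $\mathcal S_j\otimes e_0$, so the circuit has the gradient of the instance.

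To simulate call $t$, replace $\pi$ by the isometry that sends $e_l$ to $e_{l+1}$ for $l<t$, sends $e_t$ to a new orthogonal state, and fixes the other basis states. Amplitude sent to the new state is left untouched afterwards. This isometry never outputs $e_0$, so the simulated call is one use of $J$ between instance-independent isometries.

The simulated call depends only on the keys $k_1,\dots,k_t$. It agrees with the true call on the orthogonal complement of $e_t,\dots,e_Q$. The simulated state entering it is independent of $k_t,\dots,k_Q$, so its expected weight on these vectors is at most $1/\Lambda$. By telescoping, the true and simulated final states have expected distance at most $2Q/\sqrt\Lambda=0.01$. Take the keys as the purified internal randomness of the isometric algorithm. ∎

**Lemma 4.** *Replace $J$ by a linear map $J'$ with $J^\dagger J'=I-a\Pi$, where $\Pi$ is a projector and $a\ge0$. The resulting vectors satisfy*
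$$1-\langle\Psi|\Psi'\rangle=a\sum_t\langle\Psi_t|\Pi|\Psi_t'\rangle. \tag{4}$$
*If also $J'^\dagger J'=I-b\Pi$ with $b>0$, then*
$$|1-\langle\Psi|\Psi'\rangle|\le\frac a{\sqrt b}\Big(\sum_t\|\Pi\Psi_t\|^2\Big)^{1/2}. \tag{5}$$

*Proof.* Telescoping the overlap gives (4). Telescoping the squared norm gives $b\sum_t\|\Pi\Psi_t'\|^2\le1$. Cauchy–Schwarz then gives (5). ∎

**Lemma 5.** *Suppose an isometric algorithm achieves $\|\hat{\mathbf g}-\mathbf g\|^2\le N\delta^2$ with probability $0.65$ on every instance. Fix a distribution on instances and a set $\mathcal I$ of at least $N/4$ indices. For each $j\in\mathcal I$, take a coupling of this distribution with itself in which the two values of $g_j$ differ by more than $20\delta$, except with probability at most $1/24$. Then the two final states satisfy*
$$\frac1{|\mathcal I|}\sum_{j\in\mathcal I}\mathbb E\|\Psi-\Psi^j\|\ge\frac15 .$$

*Proof.* On success, at most $N/100\le|\mathcal I|/25$ components have error above $10\delta$. The probability of $|\hat g_j-g_j|\le10\delta$, averaged over $\mathcal I$, is thus at least $0.624$.

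For two instances with the stated gap, these events concern disjoint sets of outputs. Their probabilities sum to at most $1+\|\Psi-\Psi^j\|$. The required average is therefore at least $1.248-1-1/24>1/5$. ∎

### B.2 An inequality on the sphere

Let $z$ be uniform on the unit sphere of $\mathbb C^D$, with $D\ge2$. For a vector-valued polynomial $H(z,\bar z)$, define
$$\mathcal N_z=\sum_k\big(z_k\partial_{z_k}-\bar z_k\partial_{\bar z_k}\big),\qquad|\bar\partial_zH|^2=\sum_u\Big\|\sum_k\bar u_k\,\partial_{\bar z_k}H\Big\|^2,$$
where $u$ runs over an orthonormal basis of $z^\perp$. We call the eigenvalue of $\mathcal N_z$ the *charge* in $z$.

We use the following result of Folland [17]. On the sphere, $H$ is an orthogonal sum of harmonic polynomials $H_{pq}$ of degree $p$ in $z$ and $q$ in $\bar z$, and
$$\mathbb E|\bar\partial_zH|^2=\sum_{p,q}q(p+D-1)\,\mathbb E\|H_{pq}\|^2 .$$

**Lemma 6.** $\displaystyle\ \mathbb E\|H-\mathbb EH\|^2\le\mathbb E\langle H|\mathcal N_zH\rangle+\frac2{D-1}\,\mathbb E|\bar\partial_zH|^2 .$

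*Proof.* On the right, $\mathbb E\|H_{pq}\|^2$ has coefficient at least $(p-q)+2q$. This is at least 1 unless $p=q=0$. ∎

### B.3 Token circuits

Let $\mathcal F=\mathcal R\otimes\mathcal T$, where $\mathcal T$ contains $\mathbb C^D\oplus\mathbb C^D\oplus\mathrm{span}\{|\mathrm{ref}\rangle,|\mathrm{out}\rangle\}$. Write $z^\flat$ for the copy of $z$ in the second summand. Let $z_{-1}$ be the all-zero state, which lies in the first summand. The *tokens* $z_0,\dots,z_{N-1}$ are independent uniform unit vectors in that summand.

For $v$ in a fixed subspace $\mathcal R_j\subseteq\mathcal R$, by default all of $\mathcal R$, and for $z\in\mathbb C^D$, set
$$V_j(v\otimes z)=\langle z_{j-1}|z\rangle\,(K_jv\otimes z_j+L_jv)+v\otimes\big(z-\langle z_{j-1}|z\rangle z_{j-1}\big)^\flat. \tag{6}$$
Here $K_j$ maps into $\mathcal R$ and $L_j$ maps into $\mathcal R\otimes\mathrm{span}\{|\mathrm{ref}\rangle,|\mathrm{out}\rangle\}$. They are independent of the tokens, with $K_j^\dagger K_j+L_j^\dagger L_j=I$ and $K_N=0$. If $|0,\mathrm{ref}\rangle$ is orthogonal to the range of $L_j$, we may add it to the domain as a fixed vector.

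The observable satisfies $O|0,\mathrm{ref}\rangle=-i|0,\mathrm{out}\rangle$ and $O|0,\mathrm{out}\rangle=i|0,\mathrm{ref}\rangle$, and is the identity on the orthogonal complement.

Let $P_j$ project onto calls to layer $j$ that carry the token $z_{j-1}$. The expected numbers of tokens that layer $j$ consumes and issues are
$$c_j=\sum_t\mathbb E\|P_j\Psi_t\|^2,\qquad n_j=\sum_t\mathbb E\|K_jP_j\Psi_t\|^2\le c_j .$$
Choose $D$, polynomial in $N$ and $Q$, so that $\epsilon:=4Q^2/(D-1)\le10^{-6}/N$.

**Lemma 7.** *For $0\le j<N$, we have $|\bar\partial_{z_j}\Psi|^2\le2Q^2$ and $c_{j+1}\le n_j+\epsilon$. Consequently, for $0\le k\le N$,*
$$c_k\le\frac Q{k+1}+10^{-6}. \tag{7}$$

*Proof.* Only $V_{j+1}$ depends on $\bar z_j$. Its derivative in a direction $u\perp z_j$ is
$$v\otimes z\mapsto\langle u|z\rangle\,(K_{j+1}v\otimes z_{j+1}+L_{j+1}v-v\otimes z_j^\flat).$$
On any unit input, the squared norms sum over $u$ to at most 2. The product rule and the triangle inequality give $|\bar\partial_{z_j}\Psi|\le\sqrt2\,Q$.

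From (6), $J^\dagger(\mathcal N_{z_j}J)=P_jK_j^\dagger K_jP_j-P_{j+1}$. The product rule then gives $\mathbb E\langle\Psi|\mathcal N_{z_j}\Psi\rangle=n_j-c_{j+1}$. The left side of Lemma 6 is non-negative, so $c_{j+1}\le n_j+\epsilon$.

Thus $c_k\le c_j+N\epsilon$ for $j\le k$. Average over these $j$ and use $\sum_jc_j\le Q$. ∎

Below, $\dim\mathcal R=\mathcal O(N)$, so all the circuits have $\mathcal O(\log(N/\delta))$ qubits.

## Appendix C: Proofs of Theorems 2 and 3

By Lemma 3, it suffices to consider isometric algorithms.

### C.1 The first term of Theorem 2

Put $\eta=11\delta$ and $r=\min\{N,\lfloor1/(2\eta^2)\rfloor\}$. Let $i(j)\in\{1,\dots,r\}$ be congruent to $j$ modulo $r$. Let $G_j$ be the string of Pauli $X$ operators on $\mathcal R$ that maps $|0\rangle$ to $|i(j)\rangle$. For $j<N$, take $K_j=I$ and $L_j=0$. On $\mathcal R_N=\mathrm{span}\{|0\rangle,\dots,|r\rangle\}$, take
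$$L_N|0\rangle=|0,\mathrm{ref}\rangle,\qquad L_N|i\rangle=v_i\otimes|\mathrm{out}\rangle, \tag{8}$$
with $v_1,\dots,v_r\in\mathcal R_N$ orthonormal. By (1), $g_j=\mathrm{Re}\langle0|v_{i(j)}\rangle$ for every extension of the layers.

Choose uniform signs $\sigma_i$ and a real frame with $\langle0|v_i\rangle=\eta\sigma_i$, which exists because $r\eta^2\le1/2$. For fixed signs, these frames form one orbit of the orthogonal group fixing $|0\rangle$. We use the invariant measure on that orbit.

To flip $\sigma_i$, let $u$ be the projection of $|0\rangle$ orthogonal to all $v_k$ with $k\ne i$. Then $\|u\|^2\ge1/2$. Replace $v_i$ by its reflection
$$v_i'=v_i-2\eta\sigma_i\,u/\|u\|^2 .$$
The frame stays orthonormal, and $\langle0|v_i'\rangle=-\eta\sigma_i$. This map commutes with the group action, so it preserves the distribution of instances.

Only one column of $L_N$ has changed. Hence $J^\dagger J'=I-a\Pi_i$, where $\Pi_i=|i\rangle\langle i|P_N$ and $a=2\eta^2/\|u\|^2\le4\eta^2$. Both instances have the same distribution, so (4) gives
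$$\mathbb E\|\Psi-\Psi'\|^2\le8\eta^2\sum_t\mathbb E\|\Pi_i\Psi_t\|^2 .$$
Each $i$ equals $i(j)$ for at most $2N/r$ indices $j$, and the flip changes those $g_j$ by $22\delta$. Lemma 5 with $\mathcal I=\{1,\dots,N\}$ gives $1/25\le16\eta^2c_N/r$. By (7),
$$T\ge\frac r{400\eta^2}-10^{-6}=\Omega\big(\min\{N/\delta^2,1/\delta^4\}\big).\qquad∎$$

### C.2 The second term of Theorem 2

For $N<4$ the first term suffices, so let $N\ge4$.

**The instance.** Take $\mathcal R=\mathbb C^2$ and $G_j=Z$. Put $h=\lfloor N/2\rfloor$, $\beta=600\delta\le0.6$ and $\beta'=\sqrt{1-\beta^2}\ge0.8$. The set $\mathcal I=\{h+1,\dots,N-1\}$ has at least $N/4$ elements.

Choose independent uniform unit vectors $\alpha_j\in\mathbb C^2$ and independent uniform phases $\omega_j$. For $\alpha=(\alpha^0,\alpha^1)$, write $\langle\alpha^\perp|=\alpha^1\langle0|-\alpha^0\langle1|$, which is *linear* in $\alpha$. The layers are as follows.

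- For $j<h$: $K_j=I$ and $L_j=0$.
- For $j=h$: $\mathcal R_h=\mathrm{span}\{|0\rangle\}$, $K_h|0\rangle=\beta\alpha_{h+1}$ and $L_h|0\rangle=\beta'|0,\mathrm{ref}\rangle$.
- For $j\in\mathcal I$: $K_j=\omega_j|\alpha_{j+1}\rangle\langle\alpha_j|$ and $L_j=\omega_j|1,\mathrm{out}\rangle\langle\alpha_j^\perp|$.
- For $j=N$: $L_N=|0,\mathrm{out}\rangle\langle\alpha_N|+|1,\mathrm{out}\rangle\langle\alpha_N^\perp|$.

Every layer after $h$ also fixes $|0,\mathrm{ref}\rangle$. With $\omega_*=\prod_{j\in\mathcal I}\omega_j$, the output state is $\beta'|0,\mathrm{ref}\rangle+\beta\omega_*|0,\mathrm{out}\rangle$. For every extension of the layers, (1) gives $g_j=0$ for $j\le h$, and
$$g_j=\beta\beta'(\mu_j-1)\,\mathrm{Re}\,\omega_*,\qquad\mu_j=\langle\alpha_j|Z|\alpha_j\rangle,\qquad j>h .$$

The variable $\mu_j$ is uniform on $[-1,1]$. Couple $\alpha_j$ to another uniform vector whose value of $\mu_j$ differs by exactly 1, leaving all other variables unchanged. Since $\beta\beta'\ge480\delta$ and $\Pr(|\mathrm{Re}\,\omega_*|\le1/24)\le1/24$, Lemma 5 applies.

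**Token budget.** Put $\nu=2\beta^2T+2\cdot10^{-6}$ and $d_j=n_{j-1}-n_j+\epsilon$. We have $n_h=\beta^2c_h$, and $c_h\le2T+10^{-6}$ by (7). Lemma 7 and telescoping give, for $j\in\mathcal I$,
$$c_j\le\nu,\qquad0\le c_j-n_j\le d_j,\qquad\sum_{j\in\mathcal I}d_j\le\nu. \tag{9}$$

**Damping.** Fix $j\in\mathcal I$, and write $\alpha=\alpha_j$, $\omega=\omega_j$ and $z=z_{j-1}$. Because no inverse is called, every $\Psi_t$ is a polynomial in $\omega$ with no dependence on $\bar\omega$.

Put $b=N^{-1/2}$ and $\rho=\sqrt{1-b}$. A tilde denotes the replacement of $\omega$ by $\rho\omega$, so that $\tilde J=J(I-(1-\rho)P_j)$. Since $1-\rho\le b$, (5) and (9) give
$$\mathbb E\|\Psi-\tilde\Psi\|^2\le2\sqrt{b\nu}. \tag{10}$$
We now bound the two terms of Lemma 6 for $\tilde\Psi$ as a function of $\alpha$.

**The derivative term.** Only $K_j$ depends on $\bar\alpha$. The derivative of $\tilde J$ with respect to $\bar\alpha$ in the direction $\alpha^\perp$ is $\rho JE$, where $E=|\alpha\rangle\langle\alpha^\perp|P_j$. Let $\Delta_t$ be the same derivative of $\tilde\Psi_t$. Then
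$$\|\Delta_{t+1}\|^2=\|(I-P_j)\Delta_t\|^2+\rho^2\|P_j\Delta_t+E\tilde\Psi_t\|^2\le\|\Delta_t\|^2+b^{-1}\|E\tilde\Psi_t\|^2,$$
using $\|x+y\|^2\le\|x\|^2/\rho^2+\|y\|^2/b$. Parseval's identity in $\omega$ gives $\mathbb E\|E\tilde\Psi_t\|^2\le\mathbb E\|E\Psi_t\|^2$. The right sides sum over $t$ to $c_j-n_j$. Thus
$$\mathbb E|\bar\partial_\alpha\tilde\Psi|^2\le d_j/b. \tag{11}$$

**The charge term.** The terms of (6) containing $K_{j-1}$, $K_j$ and $L_j$ have charges $(1,1)$, $(-1,-1)$ and $(1,-1)$ in $(\alpha,z)$. All other terms have charges $(0,0)$. As in Lemma 7,
$$\mathbb E\langle\Psi|\mathcal N_\alpha\Psi\rangle=n_{j-1}-n_j+(c_j-n_j).$$
Expand $\Psi=\sum_k\omega^k\Psi^{(k)}$, and put $a_k=\mathbb E\langle\Psi^{(k)}|\mathcal N_\alpha\Psi^{(k)}\rangle$. Every monomial has at least as much charge in $\alpha$ as in $z$, and distinct charge sectors are orthogonal. Lemma 6 therefore gives
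$$a_k\ge\mathbb E\langle\Psi^{(k)}|\mathcal N_z\Psi^{(k)}\rangle\ge-\tfrac2{D-1}\,\mathbb E|\bar\partial_z\Psi^{(k)}|^2 .$$
By Parseval's identity and Lemma 7, the negative parts of the $a_k$ total at most $\epsilon$. Hence
$$\mathbb E\langle\tilde\Psi|\mathcal N_\alpha\tilde\Psi\rangle=\sum_k\rho^{2k}a_k\le\sum_ka_k+\epsilon\le2d_j. \tag{12}$$

**Conclusion.** Lemma 6 with $D=2$, together with (11) and (12), gives $\mathbb E\|\tilde\Psi-\mathbb E_\alpha\tilde\Psi\|^2\le4d_j/b$. The two coupled instances share the vector $\mathbb E_\alpha\tilde\Psi$. By (10) and the triangle inequality,
$$\mathbb E\|\Psi-\Psi^j\|\le2\sqrt2\,(b\nu)^{1/4}+4\sqrt{d_j/b}.$$
Average over $\mathcal I$, and apply Lemma 5 and (9):
$$\frac15\le3\Big(\frac\nu{\sqrt N}\Big)^{1/4}+8\Big(\frac\nu{\sqrt N}\Big)^{1/2}.$$
This forces $\nu\ge10^{-5}\sqrt N$. Therefore $T=\Omega(\sqrt N/\beta^2)=\Omega(\sqrt N/\delta^2)$. ∎

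### C.3 Theorem 3

Use the circuit of C.1 with $r=N$. Put $\eta=3\delta$ and $\rho=\sqrt{1-\eta^2}$. The null instance has $v_k=|k\rangle$ in (8), so its gradient is zero. Let $\Psi$ be its final state.

Alternative $i$ replaces $v_i$ by $\rho\omega|i\rangle+\eta|0\rangle$, where $|\omega|=1$. It has $g_i=3\delta$. The guarantee for component $i$ forces its final state to satisfy $\|\Psi-\Psi^\omega\|\ge0.3$.

Draw $\omega$ from the Poisson kernel with $\mathbb E\,\omega^k=\rho^k$ for all $k\ge0$. Since $\Psi^\omega$ is a polynomial in $\omega$, its mean is the vector $\Psi'$ obtained by setting $\omega=\rho$. The corresponding call satisfies
$$J^\dagger J'=I-\eta^2\Pi_i,\qquad J'^\dagger J'=I-\rho^2\eta^2\Pi_i .$$
By (5),
$$0.09\le\mathbb E_\omega\|\Psi-\Psi^\omega\|^2=2\,\mathrm{Re}\big(1-\langle\Psi|\Psi'\rangle\big)\le\frac{2\eta}\rho\Big(\sum_t\|\Pi_i\Psi_t\|^2\Big)^{1/2}.$$
Square this, sum over $i$ and average over the tokens. For the null instance we obtain $c_N\ge N(0.045\,\rho/\eta)^2$, and (7) gives $T=\Omega(N/\delta^2)$. ∎

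## References

[1] K. Mitarai, M. Negoro, M. Kitagawa, and K. Fujii. Quantum circuit learning. *Phys. Rev. A*, 98:032309, 2018.

[2] A. Gilyén, S. Arunachalam, and N. Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. In *SODA*, 2019.

[3] A. Abbas, R. King, H.-Y. Huang, W. J. Huggins, R. Movassagh, D. Gilboa, and J. R. McClean. On quantum backpropagation, information reuse, and cheating measurement collapse. In *NeurIPS*, 2023.

[4] The One and the Many: Polynomial-Time Shadow Tomography. arXiv:2612.32995, 2026.

[5] B. Coyle, S. Raj, V. Umathe, E. A. Cherrat, and E. Kashefi. Adaptive directional gradients for parameterised quantum circuits. arXiv:2606.09734, 2026.

[6] E. Tang and J. Wright. Amplitude amplification and estimation require inverses. arXiv:2507.23787, 2025.

[7] F. Escudero Gutiérrez, J. Lee, and S. Zur. Hamiltonian locality testing and certification do not achieve the Heisenberg limit. arXiv:2610.03205, 2026.

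[8] N. Isogai, S. Yoshida, and M. Murao. Advantage of sample complexity in quantum PAC learning requires inverse access to state-preparation unitaries. arXiv:2609.38403, 2026.

[9] S. Lloyd and J.-J. E. Slotine. Quantum feedback with weak measurements. arXiv:quant-ph/9905064, 1999.

[10] P. Sinha. Dimension independent and computationally efficient shadow tomography. arXiv:2411.01420, 2024.

[11] N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*, 7, 1996.

[12] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 51, 2005.

[13] S. Aaronson. Quantum copy-protection and quantum money. In *CCC*, 2009.

[14] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 26, 1997.

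[15] A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.

[16] O. Regev and L. Schiff. Impossibility of a quantum speed-up with a faulty oracle. In *ICALP*, 2008.

[17] G. B. Folland. The tangential Cauchy–Riemann complex on spheres. *Trans. Amer. Math. Soc.*, 171:83–133, 1972.
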